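\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{q}{Question}

\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\numberwithin{equation}{section}

\begin{document}

\title[Dempster--Shafer inference with very many categories]{Dempster--Shafer inference for samplable exponential families in time polylogarithmic in the number of categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ observations from a $d$-parameter exponential family on $k$ categories, with integer statistics and a polyhedral parameter set containing $0$. Given a sampler for the family, we approximate Dempster's upper and lower probabilities of polyhedral assertions to within $\eps$. The number of real operations and sampler calls is polynomial in $N$, $d$, $\log k$, $1/\eps$ and the bit size of the statistics and polyhedra. No condition is placed on the data. This answers, in the sense of polynomial time, a question of Diaconis and Wang motivated by card shuffling, where $k=52!$. The algorithm simulates a rapidly mixing Markov chain in at least $Nk$ dimensions while generating only polynomially many of its coordinates. Without the sampler the problem is NP-hard.
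\end{abstract}

\maketitle

\section{Introduction}

The Gibbs sampler of Jacob, Gong, Edlefsen and Dempster \cite{JGED} made Dempster's upper and lower probabilities computable for a moderate number $k$ of categories. In their discussion of that paper, Diaconis and Wang \cite[Question 2]{DW21} ask whether the computation will ever reach problems like their study of the wash shuffle \cite{DW18}. There the data are $N=100$ permutations of a deck, so that $k=52!$, and the model is an exponential family. Three things stand in the way:
\begin{enumerate}
\item Dempster's auxiliary variables have $Nk$ coordinates.
\item They must be conditioned on an event whose probability can be as small as $k^{-N}$.
\item The normalizing constant of the model is unknown.
\end{enumerate}
We show that all three can be overcome in time polynomial in $\log k$, provided that one can simulate from the model. The exchange algorithm \cite{MGM}, used for the Bayesian analysis in \cite{DW18}, makes the same demand.

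Let $\cX$ be a set of known size $k\ge2$, let $T:\cX\to\mathbb Z^d$, and put
\[
P_\beta(y)=e^{\beta\cdot T(y)}/Z(\beta),\qquad Z(\beta)=\sum_{y\in\cX}e^{\beta\cdot T(y)},\qquad \beta\in\Theta\subset\bR^d .
\]
Given data $x_1,\dots,x_N$, Dempster's construction \cite{Dem66} runs as follows.
\begin{enumerate}
\item Take independent uniform points $u_1,\dots,u_N$ of the probability simplex on $\cX$.
\item Collect the parameters $\beta$ for which every $u_n$ lies in the subsimplex that $P_\beta$ assigns to $x_n$. This means $u_{n,y}/u_{n,x_n}\ge P_\beta(y)/P_\beta(x_n)$ for all $n,y$ \cite[Lemma 2.1]{JGED}.
\item Condition on this set being nonempty.
\end{enumerate}
We may take $u_{n,y}$ proportional to $e^{-G_{ny}}$, where the $G_{ny}$ are independent with the Gumbel density $\varphi(g)=\exp(-g-e^{-g})$; see \cite[Appendix B]{JGED}. The set in step (2) is then
\begin{equation}\label{eq:F}
\cF=\cF(G)=\{\beta\in\Theta:\ G_{ny}+\beta\cdot T(y)\le G_{nx_n}+\beta\cdot T(x_n)\text{ for all }n,y\}.
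\end{equation}
For $\beta\in\Theta$, the chance that $\beta\in\cF$ is the likelihood $L(\beta)=\prod_nP_\beta(x_n)$. Write $p(\Theta)=\bP(\cF\neq\emptyset)$, and let $\nu$ be the conditional law given $\cF\ne\emptyset$. The lower and upper probabilities of an assertion $\Sigma\subset\bR^d$ are
\[
\underline P(\Sigma)=\nu(\cF\subset\Sigma),\qquad \overline P(\Sigma)=\nu(\cF\cap\Sigma\ne\emptyset)=p(\Theta\cap\Sigma)/p(\Theta).
\]

A polyhedron has \emph{size} at most $b$ if it is given by weak linear inequalities with integer coefficients, written in at most $b$ bits. The whole space $\bR^d$ is allowed. We count the following as single operations:
\begin{itemize}
\item real arithmetic, comparison, $\exp$ and $\log$;
\item a draw from an explicit one-dimensional distribution;
\item an evaluation of $T$, or a test of equality in $\cX$;
\item a call to the \emph{sampler}, which returns a draw from $P_\beta$ at a requested $\beta\in\Theta$.
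\end{itemize}

\begin{thm}\label{thm:main}
Suppose that $|T_i(y)|\le2^b$ for all $i,y$, and that $\Theta$ is a polyhedron of size at most $b$ containing $0$. For any data, any $J\ge1$ and any $0<\eps\le1/4$, a randomized algorithm with access to the sampler does each of the following in a number of operations polynomial in $N,d,b,J,\log k$ and $1/\eps$.
\begin{enumerate}[(a)]
\item It answers $J$ adaptively chosen questions ``does $\cF$ meet $\Sigma$?'', where each $\Sigma$ is a polyhedron of size at most $b$. The joint law of the answers is within $\eps$ in total variation of their law for a single draw of $\cF$ from $\nu$.
\item For such a $\Sigma$, it finds $\underline P(\Sigma)$ and $\overline P(\Sigma)$ to within $\eps$, with probability at least $1-\eps$.
\item It finds $p(\Theta)$ to within a factor $1\pm\eps$, with probability at least $1-\eps$. The same therefore holds for $\overline P(\Sigma)$ when $0\in\Sigma$, however small this number is.
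\end{enumerate}
\end{thm}

To our knowledge, every earlier method for this problem works with all $k$ categories. In \cite{JGED} a submodel is imposed by drawing polytopes for the unrestricted model and keeping those that meet it. Hoffman, Hannig and Zhang \cite{HHZ} report difficulties of scale already at seven categories. Lawrence, Murph, Vander Wiel and Liu \cite{LMVL} gain speed by changing to a different belief function. Theorem \ref{thm:main} keeps Dempster's belief function, reduces the dependence on $k$ exponentially, and allows $d$ to exceed $N$.

The theorem is a statement about polynomial time. The degree of the polynomial is large, and we do not claim that the algorithm is practical as written. It also uses a new chain in place of the Gibbs sampler of \cite{JGED}.

The proof has two parts. Section \ref{sec:chain} builds a Metropolis chain on the whole array $G$ that mixes in $O(N^5\log^3(Nk/\eps))$ steps. Section \ref{sec:sim} runs this chain without writing down its state.

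\section{The Markov Chain}\label{sec:chain}

Throughout, $c$ and $C$ are positive universal constants, and ``polynomial'' refers to the quantities in Theorem \ref{thm:main}. Since $0\in\Theta$, we have $p(\Theta)\ge L(0)=k^{-N}$.

We first reduce to a bounded parameter set. Let $\gamma=\log(2Nk^{N+1}/\eps)$. Each Gumbel tail beyond $\pm\gamma$ has mass at most $e^{-\gamma}$, so
\begin{equation}\label{eq:box}
\bP(\|G\|_\infty>\gamma)\le\eps k^{-N}\le\eps\,p(\Theta).
\end{equation}
Suppose $\|G\|_\infty\le\gamma$ and $\Sigma$ has size at most $b$. Then $\cF\cap\Sigma$ is defined by inequalities whose coefficients are integers bounded by $2^{b+1}$ and whose right sides are bounded by $2\gamma+2^b$. If it is nonempty, Cramer's rule applied to a minimal face gives a point of it in $[-\Lambda,\Lambda]^d$, where
\[
\Lambda=\lceil d!\,2^{(b+1)d}(2\gamma+2^b)\rceil .
\]
Note that $\log\Lambda$ is polynomial. Put $\Theta'=\Theta\cap[-\Lambda,\Lambda]^d$, and measure the failure of the constraints by
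\begin{align*}
f(G,\beta)&=\max_{n,y}\,\{G_{ny}-G_{nx_n}+\beta\cdot(T(y)-T(x_n))\},\\
D_\Sigma(G)&=\min_{\beta\in\Sigma\cap\Theta'}f(G,\beta),\qquad D=D_{\bR^d},
\end{align*}
with $\min\emptyset=\infty$. The terms $y=x_n$ make $f\ge0$. When $\|G\|_\infty\le\gamma$, the set $\cF$ meets $\Sigma$ exactly when $D_\Sigma=0$. Set $p_s=\bP(D\le s)$. Then $p_0\ge k^{-N}$, and by \eqref{eq:box},
\begin{equation}\label{eq:p0}
(1-\eps)p(\Theta)\le p_0\le p(\Theta).
\end{equation}

The next lemma says that the price of relaxing all $Nk$ constraints depends only on $N$. Let $G^{+r}$ be $G$ with $r$ added to each of the $N$ entries $G_{nx_n}$.

\begin{lem}\label{lem:shift}
For $r\ge0$ and any measurable set $A$, we have $\bP(G^{+r}\in A)\le e^{Nr}\bP(G\in A)$. In particular,
\[
\bP(D_\Sigma\le s+r)\le e^{Nr}\,\bP(D_\Sigma\le s)\qquad(s\ge0).
\]
\end{lem}

\begin{proof}
The first claim follows from $\varphi(g-r)\le e^r\varphi(g)$. For the second, observe that $f(G^{+r},\beta)=(f(G,\beta)-r)^+$.
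\end{proof}

In Section \ref{sec:sim} it will help if no single unobserved coordinate is likely to matter. We therefore split each one into $m$ copies, with $m$ to be chosen later. A state $\omega\in\bR^M$ has coordinates $\omega_n$ for $n\le N$, and $\omega_{nyj}$ for $n\le N$, $y\ne x_n$, $j\le m$. It determines an array by
\[
G_{nx_n}=\omega_n,\qquad G_{ny}=\max_{j\le m}\omega_{nyj}-\log m\quad(y\ne x_n).
\]
Let $\mu$ be the product Gumbel law on $\bR^M$. Under $\mu$ the entries of $G$ are again independent standard Gumbel variables.

The function $f$ is a maximum of affine functions of $(\omega,\beta)$, and $\Theta'$ is convex. Hence $D$ is a convex function of $\omega$. Also $|D(\omega)-D(\omega')|\le2\|\omega-\omega'\|_\infty$. For $s\ge0$ define the log-concave probability measure
\[
\mu_s(d\omega)=z_s^{-1}e^{-V(\omega)}\mu(d\omega),\qquad V=2N(D-s)^+ .
\]

\begin{lem}\label{lem:soft}
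We have $k^{-N}\le z_s\le1$ and $\mu_s(D\le s)\ge1/2$. Conditioned on $\{D\le s\}$, the measures $\mu_s$ and $\mu$ agree.
\end{lem}

\begin{proof}
Since $V\ge0$, with equality on $\{D\le s\}$, the last claim holds and $p_s\le z_s\le1$. By Lemma \ref{lem:shift},
\[
z_s=\int_0^\infty2Ne^{-2Nr}p_{s+r}\,dr\le p_s\int_0^\infty 2Ne^{-Nr}\,dr=2p_s .\qedhere
\]
\end{proof}

We use a proposal that moves every coordinate a little and is reversible for $\mu$. Proposals that preserve the reference measure are known to give dimension-free rates in the Gaussian case \cite{HSV}, and \cite{ALPW} analyzes them by isoperimetry. Here the steps must also be bounded.

Let $\delta=1/(8N)$, and let $\psi$ be the probability density $\cos^2(\pi x/2)$ on $[-1,1]$. Define a kernel $q$ on $\bR$ as follows. From $g$, draw $\xi\sim\psi$ and put $z=g+\delta\xi$. Then draw $g'$ with density proportional to $\varphi(g')\psi((z-g')/\delta)$. If $g\sim\varphi$, then $g$ and $g'$ are independent and identically distributed given $z$. So $q$ is reversible for $\varphi$. Moreover $|g'-g|\le2\delta$.

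One step of the chain $K$ applies $q$ independently to all coordinates of $\omega$, and accepts the result $\omega'$ with probability
\begin{equation}\label{eq:accept}
\tfrac12\min\{1,e^{V(\omega)-V(\omega')}\}.
\end{equation}
This chain is lazy and reversible for $\mu_s$. Put $\ell=\log(Nk/\eps)$.

\begin{prop}\label{prop:mix}
For every $m\ge1$ and $s\ge0$, the chain started from $\mu$ is within $2\eps$ of $\mu_s$ in total variation after $t=\lceil CN^5\ell^3\rceil$ steps.
\end{prop}

\begin{proof}
We use two published results.
\begin{itemize}
\item Milman \cite[Theorem 1.5]{Mil}: suppose a log-concave probability density on $\bR^M$ has $\bE|h-\bE h|\le\sigma$ for all Euclidean $1$-Lipschitz functions $h$. Then each set of measure $a$ has boundary measure at least $(c/\sigma)\min(a,1-a)$.
\item Lov\'asz and Simonovits \cite[Corollary 1.5]{LS}: suppose a lazy reversible chain with atomless stationary law has conductance $\Phi$, and its initial law has density at most $W$ with respect to the stationary law. Then its distance from stationarity at time $t$ is at most $\sqrt W(1-\Phi^2/2)^t$.
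\end{itemize}

\emph{Isoperimetry.} The Gumbel law is log-concave, so it satisfies a Poincar\'e inequality. The product $\mu$ satisfies it with the same constant. Thus $\bE_\mu e^{c|h-\bE_\mu h|}\le2$ for $1$-Lipschitz $h$ \cite{GM}. Since $\mu_s\le k^N\mu$, Jensen's inequality gives
\[
\bE_{\mu_s}|h-\bE_{\mu_s}h|\le2\,\bE_{\mu_s}|h-\bE_\mu h|\le\frac2c\log(2k^N)\le CN\ell .
\]
(For this way of transferring concentration, see \cite{BM}.) Apply Milman's bound to the neighborhoods of a set $A_1$ and integrate. If $A_1,A_2,A_3$ partition $\bR^M$, and $A_1,A_2$ are at distance at least $r$, we obtain
\begin{equation}\label{eq:iso}
\mu_s(A_3)\ge\frac{cr}{N\ell}\min\{\mu_s(A_1),\mu_s(A_2)\}.
\end{equation}

\emph{Overlap.} Let $\Psi(x)=\prod_i\sqrt{\psi(x_i)}$. The partial derivatives of $\Psi$ are orthogonal in $L^2$, and each has norm $\pi/2$. So $\|\Psi(\cdot-v)-\Psi\|_2\le\pi\|v\|_2/2$. Total variation is at most the $L^2$ distance between square roots of densities, and the second half of the proposal cannot increase it. Therefore
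\begin{equation}\label{eq:overlap}
\|q^{\otimes M}(\omega,\cdot)-q^{\otimes M}(\omega',\cdot)\|_\TV\le\tfrac12\qquad\text{if }\|\omega-\omega'\|_2\le\delta/4 .
\end{equation}
A proposal changes $V$ by at most $4N\cdot2\delta=1$. Hence $K(\omega,\cdot)\ge a\,q^{\otimes M}(\omega,\cdot)$ for every $\omega$, where $a=1/(2e)$.

\emph{Conductance.} Let $\mu_s(A)\le1/2$. Put
\[
A_1=\{\omega\in A:K(\omega,A^c)<a/4\},\qquad A_2=\{\omega\notin A:K(\omega,A)<a/4\},
\]
and let $A_3$ be the rest. By \eqref{eq:overlap}, $A_1$ and $A_2$ are at distance at least $\delta/4$. By reversibility, the stationary flow from $A$ to $A^c$ is at least $(a/8)\mu_s(A_3)$. If $A_1$ or $A_2$ has measure at most $\mu_s(A)/2$, then $\mu_s(A_3)\ge\mu_s(A)/2$. Otherwise \eqref{eq:iso} gives $\mu_s(A_3)\ge c\mu_s(A)/(N^2\ell)$. So $\Phi\ge c/(N^2\ell)$.

\emph{The start.} A difference of two independent Gumbel variables exceeds $\ell$ with probability less than $e^{-\ell}$. Thus
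\begin{equation}\label{eq:top}
\mu(D>\ell)\le\mu(f(G,0)>\ell)\le Nke^{-\ell}=\eps .
\end{equation}
So $\mu$ is within $\eps$ of $\mu(\cdot\mid D\le\ell)$, whose density with respect to $\mu_s$ is at most $W=2e^{2N\ell}$. It now suffices to take $t\ge C\Phi^{-2}\log(W/\eps)$, and the right side is $O(N^5\ell^3)$.
\end{proof}

\section{The Simulation Problem}\label{sec:sim}

A state of the chain is too large to store. However, the chain needs to know very little about it. A \emph{query} to an array $G$ names a row $n$ and a parameter $\beta\in\Theta'$. The answer is the $y$ maximizing $G_{ny}+\beta\cdot T(y)$, together with $G_{ny}-G_{nx_n}$. With $N$ queries we get the value of the convex function $f(G,\cdot)$ at $\beta$, and a subgradient $T(y)-T(x_n)$.

The ellipsoid method \cite{NY,GLS} minimizes a convex Lipschitz function over a rational polytope to within $\eta$. Run in the affine hull of the polytope, it uses values and subgradients only at points of the polytope. Its cost is polynomial in the dimension, the size of the polytope, the logarithm of the Lipschitz constant, and $\log(1/\eta)$. So we can compute a number
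\begin{equation}\label{eq:ellipsoid}
\widehat D_\Sigma\in[D_\Sigma,D_\Sigma+\eta],\qquad \eta=\frac{\eps}{2^b\,k^N\,Nt},
\end{equation}
with polynomially many operations and queries. The bound on their number does not depend on $G$ or $m$.

To answer queries we need estimates of $Z$. Write $\|\beta\|_T=\max_y|\beta\cdot T(y)|$. On $\Theta'$ this seminorm is at most $R=d2^b\Lambda$, and $\log R$ is polynomial. The following is a standard product estimator, with a cooling schedule of the kind used in \cite{BSVV}.

\begin{lem}\label{lem:Z}
For $\beta\in\Theta'$ and $\zeta,\alpha\in(0,1)$, one can compute $\widehat Z>0$ such that $\bP(|\widehat Z/Z(\beta)-1|>\zeta)\le\alpha$, at cost polynomial in $d,\log k,\log R,1/\zeta$ and $1/\alpha$.
\end{lem}

\begin{proof}
Put $s_0=0$, $s_1=1/R$ and $s_{j+1}=\min\{1,(1+1/\log k)s_j\}$. This sequence reaches $1$ in $O(\log k\log R)$ steps, and every $s_j\beta$ lies in $\Theta$. Let $Y\sim P=P_{s_j\beta}$. The variable $X=\exp((s_{j+1}-s_j)\beta\cdot T(Y))$ has mean $Z(s_{j+1}\beta)/Z(s_j\beta)$.

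We claim that $\bE X^2\le e^2(\bE X)^2$. For $j=0$ this holds because $e^{-1}\le X\le e$. For $j\ge1$, $X$ is a constant multiple of $P(Y)^a$ with $0\le a\le1/\log k$, and
\[
\bE P(Y)^{2a}\le1,\qquad \bE P(Y)^a=\sum_yP(y)^{1+a}\ge k^{-a}\ge e^{-1}.
\]
Estimate each ratio by a sample mean, apply Chebyshev's inequality, and multiply the estimates by $Z(0)=k$.
\end{proof}

Consider now a procedure that makes $\kappa$ independent runs. Each run starts from $\mu$ and makes $t$ proposals from $q^{\otimes M}$. The procedure accepts or rejects these by any rule, but it sees the arrays only through at most $Q$ adaptive queries in all. Put
\[
\lambda=6\log\bigl(\kappa\,2^tN(1+4R)^d/\eps\bigr),\qquad m=\lceil Q^2\lambda^2/\eps\rceil,\qquad\zeta=\eps/(Q\lambda).
\]

\begin{prop}\label{prop:lazy}
If $\kappa,t$ and $Q$ are polynomial, then the answers to the queries can be simulated at polynomial cost, with error $O(\eps)$ in total variation for the whole interaction.
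\end{prop}

The idea is to generate a coordinate only when it becomes large enough to matter, and then to generate its past. Generating Gumbel variables from the largest down is due to Maddison, Tarlow and Minka \cite{MTM}. Discarding new points that contradict earlier answers is the method of Dombry, Engelke and Oesting \cite{DEO} for max-stable processes. The extra difficulty here is that the array changes with time, and the acceptance rule steers it into a very unlikely set.

\begin{proof}
\emph{Step 1: a fixed probability space.} For each run, form a tree with a root for the starting state, and a node for every sequence of fewer than $t$ accept/reject decisions. This node stands for the proposal that would follow those decisions. Its parent is the state from which that proposal would be made. The resulting forest has $\kappa2^t$ nodes.

Put independent draws from $\mu$ at the roots, and apply $q^{\otimes M}$ independently along each edge. This gives a state $\omega^w$ and an array $G^w$ at each node $w$. The procedure can be realized as an exploration of this forest, visiting at most $\kappa(t+1)$ nodes.

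For each fixed $w$, the state $\omega^w$ has law $\mu$. The \emph{histories} $\omega_i=(\omega_i^w)_w$ of the different coordinates $i$ are independent, with a common law $\rho$. Because $q$ is reversible, a history can be generated from its value at any one node, by applying $q$ along the edges leading away from that node. Its values in the other trees are generated independently.

\emph{Step 2: no maximum is very small.} For fixed $w,n,\beta$, the variable
\[
E(w,n,\beta)=Z(\beta)\exp\bigl(-\max_y\{G^w_{ny}+\beta\cdot T(y)\}\bigr)
\]
is standard exponential. Its logarithm is $2$-Lipschitz in $\beta$ for $\|\cdot\|_T$. By the usual volume bound, $\Theta'$ has a $\frac12$-net for this seminorm with at most $(1+4R)^d$ points. By the choice of $\lambda$, with probability at least $1-\eps$ we have $E\le\lambda/6$ at all nodes, rows and net points. On that event,
\begin{equation}\label{eq:uniform}
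E(w,n,\beta)<\lambda/2\qquad\text{for all }w,\ n\text{ and }\beta\in\Theta'.
\end{equation}
This covers every query that the procedure could make.

\emph{Step 3: answering from a list.} Keep a list of coordinates together with their histories. Initially it holds the $N$ coordinates $\omega_n$. At a query $(w,n,\beta)$, use Lemma \ref{lem:Z} and fresh randomness to compute $\widehat Z$, with relative error $\zeta$ and $\alpha=\eps/Q$. Except with probability $\eps$, all these estimates are accurate. We count an inaccurate one as a failure and stop the analysis there.

For a coordinate $i=(n,y,j)$ in the queried row, put
\[
a_i=\frac{\lambda e^{\beta\cdot T(y)}}{m\widehat Z},\qquad A_i=\{\omega_i:\exp(-\omega_i^w)<a_i\}.
\]
Then
\begin{equation}\label{eq:ai}
\rho(A_i)=1-e^{-a_i},\qquad a_i\le2\lambda/m,\qquad\sum_ia_i\le2\lambda .
\end{equation}
Add to the list every $i$ with $\omega_i\in A_i$. Then answer the query using only the listed coordinates of row $n$.

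The condition $\omega_i\in A_i$ says that
\[
\omega_i^w-\log m+\beta\cdot T(y)>\log(\widehat Z/\lambda).
\]
By \eqref{eq:uniform}, the true maximum exceeds $\log(2Z(\beta)/\lambda)\ge\log(\widehat Z/\lambda)$. It is therefore attained on the list, and the answer is correct.

\emph{Step 4: simulating the list.} For an unlisted coordinate $i$, let $B_i$ be the union of the sets $A_i$ from earlier queries to its row. By \eqref{eq:ai}, $\rho(B_i)\le2Q\lambda/m$. Each update of the list imposes a separate condition on each unlisted history. By induction, given the past, the unlisted histories are independent with laws $\rho(\cdot\mid B_i^c)$. So each unlisted $i$ in the queried row is added independently, with its history distributed according to the subprobability measure
\begin{equation}\label{eq:true}
\frac{1}{1-\rho(B_i)}\;\rho|_{A_i\setminus B_i}.
\end{equation}

The simulation replaces this update by the following one. Draw a Poisson$(\lambda)$ number of candidates, and treat each as follows.
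\begin{enumerate}
\item Draw $y$ from the sampler for $P_\beta$, and $j$ uniformly from $\{1,\dots,m\}$. Discard the candidate if $y=x_n$, or if $i=(n,y,j)$ was listed before this query.
\item Draw $\omega_i^w$ from the Gumbel law conditioned on $\exp(-\omega_i^w)<a_i$. Extend it to a history as in Step 1.
\item Add the candidate to the list unless $\omega_i\in B_i$.
\end{enumerate}
For the different unlisted $i$, the added histories form independent Poisson processes. Since $\lambda P_\beta(y)/m=a_i\widehat Z/Z(\beta)$, their intensities are
\begin{equation}\label{eq:sim}
\frac{\widehat Z}{Z(\beta)}\cdot\frac{a_i}{1-e^{-a_i}}\;\rho|_{A_i\setminus B_i}.
\end{equation}

The factors in front of $\rho$ in \eqref{eq:true} and \eqref{eq:sim} are both $1+O(\zeta+Q\lambda/m)$. A point that is present with probability $r$ is within $r^2$ in total variation of the Poisson process with the same intensity. The distance between two Poisson processes is at most the $L^1$ distance between their intensities. Summing over $i$ and using \eqref{eq:ai}, we can couple the two updates to agree except with probability $O(\lambda\zeta+Q\lambda^2/m)$. Over $Q$ queries this adds up to $O(\eps)$.

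\emph{Step 5: cost.} The expected total number of candidates is at most $Q\lambda$. We abort if the number exceeds $Q\lambda/\eps$, which has probability at most $\eps$. A history is inspected only at visited nodes, and these form a connected set in each tree. So its values can be generated as they are needed, with at most $\kappa(t+1)$ draws. Testing whether $\omega_i\in B_i$ takes at most $Q$ comparisons with earlier thresholds. The total cost is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $s\ge0$. Make $\kappa=\lceil\log_2(1/\eps)\rceil$ runs of the chain of Proposition \ref{prop:mix}, using $\widehat D$ from \eqref{eq:ellipsoid} in place of $D$. This changes each acceptance probability \eqref{eq:accept} by at most $N\eta\le\eps/t$. So, except with probability $3\kappa\eps$, the final states can be coupled to equal independent draws from $\mu_s$.

For a fixed $r\ge0$, we test whether $D_\Sigma\le r$ by testing whether $\widehat D_\Sigma\le r+\eta$. The answer is correct unless $r<D_\Sigma\le r+\eta$. By Lemmas \ref{lem:shift} and \ref{lem:soft}, that event has $\mu_s$-probability at most
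\[
k^N(e^{N\eta}-1)\le2\eps\,2^{-b}.
\]
There are at most $2^{b+1}$ polyhedra of size at most $b$. Except with probability $O(\kappa\eps)$, the test is therefore correct for all of them, at all $\kappa$ final states.

Select the first final state that passes the test $D\le s$. By Lemma \ref{lem:soft}, up to an error $O(\kappa\eps)$ there is one, and its array has the law of $G$ given $D\le s$. We may then make $J$ further tests on it. The total number $Q$ of queries is polynomial. Neither $Q$ nor $t$ depends on $m$, so we may choose $m$ as in Proposition \ref{prop:lazy}. That proposition simulates the whole procedure at polynomial cost, with total error $O(\kappa\eps)$.

(a) Take $s=0$, and answer each question by testing whether $D_\Sigma=0$. By \eqref{eq:p0}, the law of $G$ given $D=0$ is within $\eps$ of $\nu$. By \eqref{eq:box}, outside a set of $\nu$-probability $\eps$, the conditions $D_\Sigma=0$ and $\cF\cap\Sigma\ne\emptyset$ are equivalent for all the allowed $\Sigma$. The total error is $O(\eps\log(1/\eps))$. Replacing $\eps$ by $c\eps^2$ proves (a).

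(b) The upper probability is estimated by independent repetitions of (a). For the lower probability, use linear programming to drop the inequalities of $\Sigma$ that hold on all of $\Theta$. Let $v\cdot\beta\le r$ be a remaining inequality, and put $H=\Theta\cap\{v\cdot\beta\ge r\}$. We claim that, almost surely, some point of $\cF$ violates the inequality exactly when $\cF$ meets $H$.

One direction is immediate. For the other, let $A$ be the event that some $\beta\in H$ satisfies all the constraints in \eqref{eq:F} with $y\ne x_n$ strictly. If $\cF(G)$ meets $H$, then $G^{+h}\in A$ for every $h>0$. Lemma \ref{lem:shift}, with $h\downarrow0$, gives $\bP(\cF\cap H\ne\emptyset)\le\bP(A)$. Since $A$ implies $\cF\cap H\neq\emptyset$, the two events agree almost surely. On $A$, moving $\beta$ slightly toward a point of $\Theta$ with $v\cdot\beta>r$ gives a violating point of $\cF$. This proves the claim. So the event $\cF\subset\Sigma$ is decided by at most $b$ questions of the type in (a), with half-spaces of polynomial size.

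(c) Put $s_j=j/N$ and $I=\lceil N\ell\rceil$. Then
\[
p_0=p_{s_I}\prod_{j=1}^I\bP(D\le s_{j-1}\mid D\le s_j).
\]
By \eqref{eq:top}, $p_{s_I}\ge1-\eps$. By Lemma \ref{lem:shift}, each conditional probability is at least $1/e$. The procedure above, with $s=s_j$, produces a Bernoulli variable whose mean is within $O(\kappa\eps)$ of the $j$th one. Average polynomially many independent copies for each $j$, and multiply. With probability at least $1-\eps$ this gives $p_0$, and by \eqref{eq:p0} also $p(\Theta)$, with relative error $O(I\kappa\eps)$, provided $I\kappa\eps$ is small. Running it with a polynomially smaller $\eps$ proves the first claim. For the second, apply the first to $\Theta$ and to $\Theta\cap\Sigma$, with $2b$ in place of $b$.
\end{proof}

\begin{q}
The degree of the polynomial is raised considerably by the accuracy demanded of $\widehat Z$. Can the list be updated exactly without estimating normalizing constants, in the spirit of the exchange algorithm?
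\end{q}

\section{Testing Problems}

For the families below the sampler can be built, so the theorem needs no oracle. An approximate sampler is enough: the algorithm makes polynomially many calls, so a sufficiently small inverse-polynomial error in each call adds at most $\eps$ to the total.

\begin{eg}[Wash Shuffle]
Let $\cX$ be the arrangements of a deck of $r$ cards, so that $\log k\le r\log r$. Following \cite{DW21}, take as statistics the number of adjacent pairs and the position of the original top card. Precisely, $T_1$ counts the $i$ for which card $i+1$ lies directly below card $i$, and $T_2$ is the position of card $1$. Let $\Theta=\bR^2$.

Build an arrangement by inserting the cards in the order $1,2,\dots,r$. Divide the partial deck into the part above card $1$ and the rest. Record the number of cards and of adjacent pairs in each part, and which part holds the latest card. Inserting directly below the latest card creates a pair. Inserting inside a pair destroys it, and other insertions do neither. So the number of insertions leading to each new record depends only on the old record. There are polynomially many records, and the final one determines $(T_1,T_2)$. Dynamic programming thus samples from $P_\beta$ exactly, for every $\beta$.

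Theorem \ref{thm:main} now approximates, in time polynomial in $N$, $r$ and $1/\eps$, the lower and upper probabilities of assertions such as $\{\beta_1\ge0\}$. It also gives the upper probability $k^{-N}/p(\bR^2)$ of perfect mixing with relative error $\eps$.
\end{eg}

\begin{eg}[Many Parameters]
On the same space take all $d=r^2$ indicators $T_{ij}=1\{\text{card }i\text{ is in position }j\}$, with $\Theta\subset[-A,A]^d$. Their linear combinations include the position of any card, Hamming distance and Spearman's footrule. The algorithm of Jerrum, Sinclair and Vigoda \cite{JSV} for weighted perfect matchings samples approximately in time polynomial in $r$ and $A$. So the theorem applies, with cost polynomial also in $A$.

It applies in the same way to the zero-field Ising model on any graph, with an unknown coupling in $[0,A]$ on each edge. The sampler is that of Randall and Wilson \cite{RW}.
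\end{eg}

Some assumption of this kind is unavoidable, because upper probabilities determine the normalizing constant.

\begin{prop}\label{prop:hard}
Fix $x\in\cX$ and adjoin the statistic $1\{y=x\}$ to $T$. Take $N=1$, $x_1=x$ and $\Theta=\bR^{d+1}$. For any rational $\beta$ of polynomial bit size, polynomially many upper probabilities of points, each known to within $\eps$, give $Z(\beta)$ to within a factor $1+O(\eps)$. Consequently, if $T$ is given by a circuit and no sampler is supplied, approximating upper probabilities to within a small constant is NP-hard.
\end{prop}

\begin{proof}
The new parameter $a$ can be taken arbitrarily large, so $\cF$ is never empty. The upper probability of a point is then its likelihood:
\[
\overline P(\{(\beta,a)\})=\frac1{1+e^{a_*-a}},\qquad\text{where } Z(\beta)=e^{\beta\cdot T(x)}(1+e^{a_*}).
\]
Since $|a_*|\le\log k+2\|\beta\|_T$, bisection finds $a_*$ to within $O(\eps)$ in polynomially many steps.

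For the last claim, let $T$ be the indicator of the satisfying assignments of a formula in $r$ variables. Then $Z(2r)=2^r$ if the formula is unsatisfiable, and $Z(2r)\ge e^{2r}$ otherwise.
\end{proof}

\begin{q}
Convexity in the natural parameters is what makes $\mu_s$ log-concave. For which curved families of growing dimension does Theorem \ref{thm:main} remain true?
\end{q}

\section{Remark}

Diaconis and Wang \cite{DW21} use the coupon collector's problem to warn that the uniform law on a large simplex can dominate an inference. One might fear that the set $\cF$ is useless when $k$ is huge. For bounded parameter sets, the following bounds show that $\cF$ is small and has high likelihood. Neither bound involves $k$.

\begin{prop}\label{prop:size}
Suppose $\|\beta\|_T\le R$ on $\Theta$. Put $H=d\log(1+2NR)$ and $L^*=\sup_\Theta L$. For any data and any $r>0$, with $\nu$-probability at least $1-2e^{-r}$, all $\beta,\beta'\in\cF$ satisfy
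\[
\log L(\beta)\ge\log L^*-H-r-4,\qquad\|P_\beta-P_{\beta'}\|_\TV\le\frac{6H+3r+10}{N}.
\]
\end{prop}

\begin{proof}
Choose a $(1/N)$-net in $\Theta$ for $\|\cdot\|_T$ with at most $e^H$ points. If $\beta\in\cF(G)$, then its nearest net point lies in $\cF(G^{+2/N})$. Passing to this point changes $\log L$ by at most $2$, and changes $P_\beta$ by at most $2/N$ in total variation.

By Lemma \ref{lem:shift}, a net point $\beta$ lies in $\cF(G^{+2/N})$ with probability at most $e^2L(\beta)$. Sum this over the net points with $L(\beta)\le e^{-H-r-2}L^*$, and divide by $p(\Theta)\ge L^*$. The first inequality therefore fails with $\nu$-probability at most $e^{-r}$.

Now let $P=P_\beta$ and $P'=P_{\beta'}$ be at total variation distance $\tau$. The variables $e^{-G_{ny}}$ are independent exponentials. So the chance that row $n$ selects $x$ under both parameters is
\[
\Bigl(\sum_y\max\Bigl\{\frac{P(y)}{P(x)},\frac{P'(y)}{P'(x)}\Bigr\}\Bigr)^{-1}
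=\frac{\sqrt{P(x)P'(x)}}{\sum_y\max\{aP(y),a^{-1}P'(y)\}},
\]
where $a=\sqrt{P'(x)/P(x)}$; compare \cite{MJ}. The last denominator is at least $\max(a,a^{-1})$. It is also at least $\min(a,a^{-1})(1+\tau)$. Hence it is at least $\sqrt{1+\tau}\ge e^{\tau/3}$. Multiplying over the rows gives
\[
\bP(\beta,\beta'\in\cF)\le L^*e^{-N\tau/3}.
\]
If the second inequality fails, then $\cF(G^{+2/N})$ contains two net points with $\tau>(6H+3r+6)/N$. By Lemma \ref{lem:shift}, the $\nu$-probability of this is at most $e^{2H}\cdot e^2\cdot e^{-2H-r-2}=e^{-r}$.
\end{proof}

The same net gives $p(\Theta)\le e^{H+2}L^*$. The polytope of the unrestricted model contains the empirical distribution with probability at least $N^{-N}$. So, given that it is nonempty, it meets the exponential family with probability at most $e^{H+2}N^NL^*$. When $L^*$ is of order $k^{-N}$, this bound contains the factor $(N/k)^N$. Even a cost-free sampler for the unrestricted model would then be of no use for rejection sampling.

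\section{Some History}

Dempster introduced the simplex construction in 1966 \cite{Dem66}, and obtained the laws of certain vertices of its polytopes in \cite{Dem72}. According to \cite{DW21}, he proposed the computation of upper and lower probabilities to Diaconis as a thesis problem in 1971. A general sampler for moderate $k$ arrived fifty years later \cite{JGED}. Over the same period, the theory of approximate counting learned to compute with exponentially large sets by drawing samples from them \cite{JVV}. Theorem \ref{thm:main} and Proposition \ref{prop:hard} place Dempster's problem, for exponential families and polyhedral assertions, within that theory. Up to polynomial factors it is no harder than sampling from the model, and in general it is no easier than approximating the normalizing constant.

\end{document}
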